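# When Can Local Memorization Estimate Label Probabilities? A Reduction from $p$ Features to One

Claude

*Autonomous unpublished manuscript*

## Abstract

In personalization by local memorization, clients share a representation and each runs a $k$-nearest neighbors (kNN) estimator on its own data. Existing guarantees assume that the representation is suitable. We determine when a suitable one exists. We consider countable input spaces, noisy binary labels, injective representations and unweighted Euclidean kNN, in the worst case over a client's input distribution. We prove that every representation in $\mathbb R^p$ can be replaced by one scalar feature, built without labels, for all conditional label probabilities at once. The tolerance on the bias grows by a factor $64p$, and the probability of exceeding it by a factor $(2p)^{O(p)}$. No smoothness is assumed, and neither factor depends on the number of inputs. Consequently, a family of clients is uniformly learnable under some finite-dimensional representation if and only if the inputs can be ordered so that, for every $\varepsilon$, each client's label probability makes a uniformly bounded number of oscillations larger than $\varepsilon$. If labels are noisy somewhere and $q>1$, the rate $n^{-1/(q+2)}$ is attainable exactly when this number can be made $O(\varepsilon^{-q})$.

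## 1. Introduction

The clients of a federation differ in the inputs they see and in how they label them. `kNN-Per` (Marfoq et al., 2022) handles both differences with one shared representation $\phi$. Each client stores its examples under their keys $\phi(x)$, and mixes a kNN estimate with a global model. A new client, or one whose data have shifted, only has to fill its datastore.

The analysis of `kNN-Per` assumes that each client's label probability is Lipschitz in a $p$-dimensional representation. It then bounds the error of the local model by a term of order $n^{-1/(p+1)}$, whatever the client's input distribution. This leaves two questions open. For which families of clients does a good representation exist at all? And what do its $p$ coordinates provide that fewer could not?

For Lipschitz probabilities, a space-filling curve reduces the dimension to one. However, kNN also learns probabilities that jump across narrow gaps in the data, and a fixed curve ignores those gaps. A tour of the minimum spanning tree respects gaps, but it can sweep back and forth many times across a smooth slope. A reduction for all probabilities has to handle jumps and slopes together, at every location and scale, without knowing where they are.

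We make three contributions, all for injective representations and unweighted Euclidean kNN, in the worst case over input distributions.

1. We turn any representation in $\mathbb R^p$ into a scalar one whose bias is comparable for every label probability, up to factors that depend only on $p$.
2. We characterize the families that some finite-dimensional representation makes uniformly learnable. For noisy labels, we also characterize those learnable at any given polynomial rate slower than $n^{-1/3}$.
3. We prove the geometric result behind both statements. Every finite subset of $\mathbb R^p$ has one spanning tree that splits into few nearly constant parts for every function that kNN estimates well.

Sec. 2 reviews related work. Sec. 3 gives the setting and the construction, Sec. 4 the bounds, and Sec. 5 some examples. Proofs are in Appendix A.

## 2. Related Work

We discuss shared representations, nearest neighbor rates, and earlier reductions to one dimension.

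### 2.1 Shared Representations

`FedRep` (Collins et al., 2021) and `pFedGP` (Achituve et al., 2021) place linear and Gaussian-process heads on a shared representation, where `kNN-Per` places a datastore. Rimanic et al. (2020) analyze kNN on a given feature map. Basu et al. (2022) analyze retrieval-based models under a local regularity assumption. Such analyses give sufficient conditions on a representation.

Baxter (1997) derives an optimal distance for an environment of tasks, and Hu et al. (2026) build short encodings for all tasks in a class. Both fix the input distribution, whereas here each client has its own.

### 2.2 Nearest Neighbor Rates

Stone (1977) proved that kNN is universally consistent in $\mathbb R^p$, and we use his covering by cones. Rates are known under smoothness conditions (Kulkarni and Posner, 1995; Kpotufe, 2011; Chaudhuri and Dasgupta, 2014). Our condition is necessary as well as sufficient, and it ranges over all Euclidean representations.

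We select points greedily by their distance to the nearest point with a different value. This is a real-valued version of a condensation rule of Flores-Velazco and Mount (2021).

### 2.3 Reductions to One Dimension

The closest results are of three kinds. Pestov (2013) observes that Borel reductions of dimension preserve universal consistency, which gives no uniform guarantee or rate. Space-filling curves turn Lipschitz functions into Hölder functions, and have been used for classification (Skubalska-Rafajłowicz, 2001). A depth-first order of a tree at most doubles the number of edges a labeling cuts, a fact used in graph learning by Herbster et al. (2008) and Padilla et al. (2018). Our last step is that fact, and the new part is the tree.

Orders with few label changes are classical for set systems (Chazelle and Welzl, 1989), where the order is built from the family of sets. To our knowledge, no earlier label-free reduction preserves kNN guarantees for all real-valued functions.

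Our construction grows spanning tree fragments of controlled diameter, in the spirit of Garay et al. (1998). The proof also uses farthest-first traversal (Gonzalez, 1985) and the polynomial method for spherical codes (Delsarte et al., 1977).

## 3. Setting and Algorithm

A client has an input distribution $\mu$ on a countable set $\mathcal X$ and a label probability $\eta:\mathcal X\to[0,1]$. Its datastore holds $n$ independent examples, with $X_i\sim\mu$ and $Y_i\mid X_i\sim\mathrm{Bernoulli}(\eta(X_i))$.

Given $\phi:\mathcal X\to\mathbb R^p$, a query $x$ *ranks* the inputs $y$ by the Euclidean distance $\|\phi(x)-\phi(y)\|$. Ties between inputs are broken by a fixed enumeration of $\mathcal X$. Copies of one input are ranked by their position in the datastore. Let $(X_{(i)},Y_{(i)})$ be the $i$-th stored example in this ranking. For $1\le k\le n$, the local estimate and its mean given the inputs are
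$$\hat\eta(x)=\frac1k\sum_{i=1}^kY_{(i)},\qquad \bar\eta(x)=\frac1k\sum_{i=1}^k\eta(X_{(i)}).$$
With an independent query $X\sim\mu$, the worst-case error and bias tail are
$$\mathcal E^\phi_{n,k}(\eta)=\sup_\mu\mathbb E|\hat\eta(X)-\eta(X)|,\qquad \mathcal B^\phi_{n,k}(\eta,\varepsilon)=\sup_\mu\mathbb P\big(|\bar\eta(X)-\eta(X)|>\varepsilon\big).$$
The supremum models a representation that must serve unseen clients and shifted data without retraining. Jensen's inequality and the variance bound $1/(4k)$ give
$$\varepsilon\,\mathcal B^\phi_{n,k}(\eta,\varepsilon)\le\mathcal E^\phi_{n,k}(\eta)\le\int_0^1\mathcal B^\phi_{n,k}(\eta,t)\,dt+\frac1{2\sqrt k}.\tag{1}$$
We study the local model alone, that is, interpolation weight $\lambda=1$ in `kNN-Per`.

Algorithm 1 orders a finite set of keys $V\subset\mathbb R^p$. It maintains a partition of $V$ into *clusters*. To *merge* two clusters is to replace them by their union and to add to a graph $T$ a closest pair of points between them. Put $r_j=16^j$. During round $j$, a cluster is *small* if its diameter is at most $r_j$, and *large* otherwise.

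> **Algorithm 1** (Scalar keys)
>
> Fix a minimum spanning tree $M$ of $V$. Start from singletons, at a $j\in\mathbb Z$ with $r_j$ below all distances between distinct points. Run the following round for successive $j$ until one cluster remains.
>
> **(a)** While an edge of $M$ of length at most $r_j$ joins two small clusters, merge them.
>
> **(b)** For each small cluster that still has an outgoing edge of $M$ of length at most $r_j$, fix one such edge. It leads to a large cluster. Then merge along all the fixed edges.
>
> **(c)** Partition $V$ into the Voronoi cells of a maximal $(r_j/20)$-separated subset. In each large cluster choose $u,v$ with $\|u-v\|>r_j$. Merge, one at a time, the large clusters for which $(u,v)$ lies in the same ordered pair of cells.
>
> Return $V$ in a depth-first preorder of the tree $T$.

Steps (a) and (b) follow the minimum spanning tree. Step (c) joins fragments that run side by side, which removes the repeated sweeps.

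## 4. Generalization Bounds

**Assumption 1** (Fixed Euclidean representation). The map $\phi:\mathcal X\to\mathbb R^p$ is injective, $p$ is finite, and $\phi$ does not depend on the datastore.

**Remark 1.** Marfoq et al. (2022) also keep the representation independent of the datastore in their analysis. Their Lipschitz assumption makes $\eta$ a function of $\phi$. Whenever this is so, injectivity is obtained by replacing $\mathcal X$ with $\phi(\mathcal X)$.

**Theorem 4.1.** *Under Assumption 1 there is an injective $\psi:\mathcal X\to[0,1]$, depending only on $\phi$, such that for every $\eta:\mathcal X\to[0,1]$, all $1\le k\le n$ and all $\varepsilon>0$,*
$$\mathcal B^\psi_{n,k}(\eta,64p\varepsilon)\le C_p\,\mathcal B^\phi_{n,k}(\eta,\varepsilon),\qquad C_p=(2p)^{O(p)}.\tag{2}$$
*If moreover $\mathcal B^\phi_{n,k}(\eta,\varepsilon)<1/320$, then $\mathcal B^\psi_{n',k}(\eta,64p\varepsilon)\le\mathcal B^\phi_{n,k}(\eta,\varepsilon)$ for all $n'\ge C_pn$.*

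For a linear order $<$ on $\mathcal X$, let $\operatorname{osc}_<(\eta,\varepsilon)$ be the supremum of the $m$ for which there are
$$x_1<y_1\le x_2<y_2\le\dots\le x_m<y_m\quad\text{with}\quad|\eta(x_i)-\eta(y_i)|>\varepsilon\ \text{ for all }i.$$
Let $\mathcal F$ be the family of label probabilities that clients may have.

**Assumption 2** (Some noise). There are $\eta\in\mathcal F$ and $x\in\mathcal X$ with $0<\eta(x)<1$.

**Theorem 4.2.** *The following are equivalent.*

1. *Some $\phi$ satisfying Assumption 1 and some sequence $k_n$ give $\sup_{\eta\in\mathcal F}\mathcal E^\phi_{n,k_n}(\eta)\to0$.*
2. *The same holds with $p=1$.*
3. *Some linear order on $\mathcal X$ has $\sup_{\eta\in\mathcal F}\operatorname{osc}_<(\eta,\varepsilon)<\infty$ for every $\varepsilon>0$.*

*Under Assumption 2, for every $q>1$, they remain equivalent when the supremum is required to be $O(n^{-1/(q+2)})$ in statements 1 and 2, and $O(\varepsilon^{-q})$ in statement 3.*

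**Remark 2.** Under Assumption 2, no rate faster than $n^{-1/3}$ is possible once some $\eta\in\mathcal F$ is nonconstant. The error is then $\Omega(k/n)$ by Lemma A.1 and $\Omega(k^{-1/2})$ by Sec. A.2. So the only attainable exponent that the theorem omits is $1/3$.

**Remark 3.** The theorem shows what is necessary in a Lipschitz assumption. Suppose $\operatorname{osc}_<(\eta,\varepsilon)\le c\,\varepsilon^{-q}$ for all $\varepsilon$, and let $q'>q$. Along any increasing sequence, the $i$-th largest increment of $\eta$ is at most $(c/i)^{1/q}$. Let $u(x)$ be the supremum of the sum of $q'$-th powers of increments, over increasing sequences ending at $x$. Then $u$ is bounded and nondecreasing, and
$$|\eta(x)-\eta(y)|\le|u(x)-u(y)|^{1/q'}.$$
This is the standard reparametrization of functions of finite variation. Hence, at a polynomial rate, every client is Hölder in its own monotone rescaling of one shared feature.

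Both theorems rest on a statement about point sets. For nonempty $Z\subseteq V$, write $\delta(x)=\operatorname{dist}(x,Z)$. Call $x,y\in V$ *linked* if
$$\|x-y\|<\max\{\delta(x),\delta(y)\}.$$

**Theorem 4.3.** *Let $T$ be the tree that Algorithm 1 builds on a finite $V\subset\mathbb R^p$. For every nonempty $Z\subseteq V$, one can delete $(2p)^{O(p)}|Z|$ edges of $T$ so that any two points in the same remaining component are joined by at most $16p$ links in $V$.*

When kNN estimates $\eta$ well, there is a small $Z$ such that $\eta$ barely changes across any link. The tree is built before $Z$ is known, which is why one feature serves all clients.

On finite input spaces, a simpler construction trades the dependence on $p$ for a logarithm.

**Proposition 4.4.** *Suppose Assumption 1 holds and $2\le|\mathcal X|<\infty$. Let $\ell=\log_{3/2}|\mathcal X|$. Then some injective $\psi$ satisfies (2) for all $\eta,k,n,\varepsilon$, with $64p$ and $C_p$ replaced by $8\ell$ and $1920\ell$.*

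## 5. Examples

**The curse of dimensionality survives representation learning.** Take $d\ge2$ clients on the rational points of $[0,1]^d$, with $\eta_m(x)=x_m$. Fix any order and list the grid of spacing $1/s$ in that order. Consecutive points differ by at least $1/s$ in some coordinate. Hence some client has
$$\operatorname{osc}_<\big(\eta_m,1/(2s)\big)\ge\frac{(s+1)^d-1}{d}.$$
By Theorem 4.2, no representation satisfying Assumption 1 has an exponent better than $1/(d+2)$. That is the classical exponent for all Lipschitz functions on the cube, although this family has only $d$ linear members.

**Logistic clients can be unlearnable.** On $\mathbb Z^2$, take $\eta(x)=\sigma(4(x_m-t))$, where $\sigma$ is the logistic function, $m\in\{1,2\}$ and $t$ is a half-integer. Any two points of an $s\times s$ grid differ by more than $1/2$ under one of $2(s-1)$ such functions. So every order has $\operatorname{osc}_<(\eta,1/2)\ge(s+1)/2$ for some client. No representation satisfying Assumption 1 makes kNN uniformly consistent on this family.

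**A common Lipschitz constant is not needed.** Let the clients be arbitrary monotone functions of one injective real feature. Then $\operatorname{osc}_<(\eta,\varepsilon)\le1/\varepsilon$, however steep or discontinuous they are, so the family is uniformly learnable.

## 6. Conclusion

In the worst case over input distributions, unweighted Euclidean kNN learns the same families of label probabilities with one shared feature as with any finite number. With noisy labels it also attains the same polynomial rates, except possibly at the exponent $1/3$. Both properties are decided by counting oscillations along an order.

These results concern what a representation can express. The constant $C_p$ is large, and the scalar feature is built from the whole input space rather than learned from samples. We compare worst cases, and make no comparison for a single fixed input distribution. We do not know whether (2) holds with absolute constants, or whether Theorem 4.2 extends to arbitrary metric spaces.

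## References

- Achituve, Shamsian, Navon, Chechik, Fetaya. Personalized federated learning with Gaussian processes. NeurIPS, 2021.
- Basu, Rawat, Zaheer. Generalization properties of retrieval-based models. arXiv:2210.02617, 2022.
- Baxter. The canonical distortion measure for vector quantization and function approximation. ICML, 1997.
- Chaudhuri, Dasgupta. Rates of convergence for nearest neighbor classification. NeurIPS, 2014.
- Chazelle, Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. Discrete Comput. Geom., 1989.
- Collins, Hassani, Mokhtari, Shakkottai. Exploiting shared representations for personalized federated learning. ICML, 2021.
- Delsarte, Goethals, Seidel. Spherical codes and designs. Geom. Dedicata, 1977.
- Flores-Velazco, Mount. Guarantees on nearest-neighbor condensation heuristics. Comput. Geom., 2021.
- Garay, Kutten, Peleg. A sublinear time distributed algorithm for minimum-weight spanning trees. SIAM J. Comput., 1998.
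- Gonzalez. Clustering to minimize the maximum intercluster distance. Theoret. Comput. Sci., 1985.
- Herbster, Lever, Pontil. Online prediction on large diameter graphs. NeurIPS, 2008.
- Hu, Jayant, Li, Okoroafor, Shetty. Communication complexity of universal features. arXiv:2610.27402, 2026.
- Kpotufe. k-NN regression adapts to local intrinsic dimension. NeurIPS, 2011.
- Kulkarni, Posner. Rates of convergence of nearest neighbor estimation under arbitrary sampling. IEEE Trans. Inf. Theory, 1995.
- Marfoq, Neglia, Kameni, Vidal. Personalized federated learning through local memorization. ICML, 2022.
- Padilla, Sharpnack, Scott, Tibshirani. The DFS fused lasso: linear-time denoising over general graphs. JMLR, 2018.
- Pestov. Is the k-NN classifier in high dimensions affected by the curse of dimensionality? Comput. Math. Appl., 2013.
- Rimanic, Renggli, Li, Zhang. On convergence of nearest neighbor classifiers over feature transformations. NeurIPS, 2020.
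- Skubalska-Rafajłowicz. Pattern recognition algorithms based on space-filling curves and orthogonal expansions. IEEE Trans. Inf. Theory, 2001.
- Stone. Consistent nonparametric regression. Ann. Statist., 1977.

## A. Proofs

We identify inputs with their keys. The letter $C$ denotes quantities of size $(2p)^{O(p)}$, which may change from line to line.

Call $b$ an *$\varepsilon$-enemy* of $a$ if $|\eta(a)-\eta(b)|>\varepsilon$. A set $A$ is *$\varepsilon$-isolated* if every $a\in A$ ranks some $\varepsilon$-enemy before all of $A\setminus\{a\}$. Let $I(\eta,\varepsilon)$ be the supremum of the sizes of finite $\varepsilon$-isolated sets under $\phi$.

We use three standard facts.

*Packing.* A $\rho$-separated subset of a ball of radius $R$ has at most $(1+2R/\rho)^p$ points.

*Cones.* Partition the unit sphere into $N\le(1+32p)^p$ sets of diameter at most $1/(8p)$. For any $z$, these partition $\mathbb R^p\setminus\{z\}$ into $N$ cones at $z$. If $x,y$ lie in one cone and $\|y-z\|\le\|x-z\|$, then
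$$\|x-y\|\le\|x-z\|-\tfrac12\|y-z\|.\tag{3}$$
To see this, move $x$ radially to the radius of $y$. The remaining distance is at most $\|y-z\|/2$.

*Preorders.* A depth-first tour crosses each edge twice. So deleting $m$ edges of a tree splits its preorder into at most $2m+1$ intervals, each inside one component. If $\eta$ varies by at most $\varepsilon$ on each component, then $\operatorname{osc}_<(\eta,\varepsilon)\le2m$.

### A.1 Proofs of Theorem 4.1 and Proposition 4.4

We first find one order on $\mathcal X$ such that, for all $\eta$ and $\varepsilon$,
$$\operatorname{osc}_<(\eta,16p\varepsilon)\le C\,I(\eta,\varepsilon).\tag{4}$$

Order a finite $V\subseteq\mathcal X$ by Algorithm 1, and fix $\eta,\varepsilon$. If $V$ contains no pair of $\varepsilon$-enemies, the left side of (4) is zero on $V$.

Otherwise, for each $x\in V$ that has an enemy in $V$, let $e(x)$ be the distance to its nearest one. Scan these points by increasing $e(x)$. Add $x$ to a set $Z$ if all points already in $Z$ are farther from it than $e(x)$. Distinct $z,z'\in Z$ then satisfy $\|z-z'\|>\max\{e(z),e(z')\}$. So $Z$ is $\varepsilon$-isolated and $|Z|\le I(\eta,\varepsilon)$.

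If $x,y$ are enemies, then $\delta(x)\le e(x)\le\|x-y\|$, and likewise for $y$. Hence $\eta$ changes by at most $\varepsilon$ across any link. Theorem 4.3 and the fact on preorders give (4) on $V$.

If $\mathcal X$ is infinite, order its finite initial segments in this way. By a diagonal argument, pass to a subsequence along which the relative order of every pair stabilizes. Any finite witness for $\operatorname{osc}$ in the limit order is a witness in one of the finite orders. So (4) holds in the limit.

Every countable linear order embeds in $[0,1]$. Let $\psi$ be such an embedding. Lemma A.2, (4) and Lemma A.1 give, for all $n'\ge k$,
$$\mathcal B^\psi_{n',k}(\eta,64p\varepsilon)\le\min\Big\{1,\frac{Ck\,I(\eta,4\varepsilon)}{n'}\Big\},\qquad \min\Big\{1,\frac{k\,I(\eta,4\varepsilon)}n\Big\}\le320\,\mathcal B^\phi_{n,k}(\eta,\varepsilon).$$
Both claims of Theorem 4.1 follow. ∎

For Proposition 4.4, start with $S=\mathcal X$. While $|S|\ge2$, draw an arc from each $a\in S$ to its first-ranked point of $S\setminus\{a\}$. Every subgraph of this graph has at most as many edges as vertices, so it is 3-colorable. Remove a largest color class from $S$, and attach each removed point to the head of its arc.

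This takes at most $\ell$ rounds and yields a tree of depth at most $\ell$. In each round, the removed points that are attached to an $\varepsilon$-enemy form an $\varepsilon$-isolated set. Deleting their edges shows that the preorder satisfies $\operatorname{osc}_<(\eta,2\ell\varepsilon)\le2\ell I(\eta,\varepsilon)$. Lemmas A.1 and A.2 conclude as above. ∎

### A.2 Proof of Theorem 4.2

Statement 2 implies statement 1, with or without rates.

*From 1 to 3.* Use the order in (4). By (1) and Lemma A.1,
$$\mathcal E^\phi_{n,k_n}(\eta)<\varepsilon/320\quad\Longrightarrow\quad I(\eta,4\varepsilon)<n/k_n.\tag{5}$$
For each $\varepsilon$, a single $n$ satisfies the premise for all $\eta\in\mathcal F$. So (4) gives statement 3.

Now suppose the error is $O(n^{-\beta})$ with $\beta=1/(q+2)$. Take $\mu$ to be the point mass at the input in Assumption 2. The error is then a centered binomial proportion, with variance of order $1/k$ and fourth moment $O(1/k^2)$. By Hölder's inequality its mean absolute value is $\Omega(k^{-1/2})$. Thus $k_n=\Omega(n^{2\beta})$. The premise of (5) holds for some $n=O(\varepsilon^{-1/\beta})$, so
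$$I(\eta,4\varepsilon)=O(n^{1-2\beta})=O(\varepsilon^{-q})$$
uniformly over $\mathcal F$. Apply (4).

*From 3 to 2.* Let $\psi$ embed the order in $[0,1]$. By (1) and Lemma A.2,
$$\sup_{\eta\in\mathcal F}\mathcal E^\psi_{n,k}(\eta)\le\int_0^1\min\Big\{1,\frac{3k}n\sup_{\eta\in\mathcal F}\operatorname{osc}_<(\eta,t)\Big\}dt+\frac1{2\sqrt k}.$$
With $k=\lceil\sqrt n\rceil$, this tends to zero by dominated convergence. If the inner supremum is $O(t^{-q})$ with $q>1$, the integral is $O((k/n)^{1/q})$. Then $k=\lceil n^{2/(q+2)}\rceil$ gives the rate. ∎

### A.3 Proof of Theorem 4.3

A *level-$j$ cluster* is a cluster present at the end of round $j$. We define levels for all $j\in\mathbb Z$, using singletons before the first round and $V$ after the last. Let $K_j(x)$ be the level-$j$ cluster of $x$. Every cluster, at any moment of the algorithm, spans a subtree of $T$.

We will color $V$ so that points of one color are joined by at most $16p$ links, and at most $C|Z|$ edges of $T$ are bichromatic. Deleting those edges proves the theorem.

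**Step 1: blocks.** Put $L=32p$. For a level-$j$ cluster $K$, let
$$G(K)=\{z\in Z:\operatorname{dist}(z,K)\le Lr_j\}.$$
Call $K$ *critical at level $j$* if $\operatorname{diam}G(K)>r_j/L$.

There are at most $C|Z|$ critical pairs $(K,j)$. To see this, list $Z$ in farthest-first order. Let $\rho(w)$ be the distance from $w$ to its predecessors, infinite for the first point. The points with $\rho>r_j/(2L)$ form a prefix, and every point of $Z$ is within $r_j/(2L)$ of that prefix.

If $K$ is critical, two points of $G(K)$ are therefore within $r_j/(2L)$ of two distinct prefix points. By Lemma A.3, the later of these, $w$, satisfies
$$r_j/(2L)<\rho(w)\le(2L+17)r_j,\qquad\operatorname{dist}(w,K)\le(L+1)r_j.$$
A given $w$ allows $O(\log L)$ levels and, by Lemma A.3, at most $C$ clusters at each. This proves the count.

Fix a level $j^*$ at which $V$ is the only cluster and is not critical. For each $x$, the cluster $K_i(x)$ is noncritical for all low enough $i$. Let $j(x)$ be the largest $j\le j^*$ such that $K_i(x)$ is noncritical for all $i\le j$. A *block* consists of the points with the same level $j(x)$ and the same cluster $K_{j(x)}(x)$. We call that cluster the *host* of the block.

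A host is either $V$ at level $j^*$, or a cluster lying one level below a critical cluster and contained in it. By Lemma A.3, there are at most $C|Z|$ blocks.

Consider an edge $xy$ of $T$ between different blocks, with $j(x)\le j(y)$. It leaves the host of $x$. This is clear if the levels are equal. Otherwise $K_{j(x)+1}(x)$ is critical and $K_{j(x)+1}(y)$ is not, so they differ. By Lemma A.5, at most $C|Z|$ edges join different blocks.

**Step 2: the shape of a block.** Call a set a *clique* if its distinct points are pairwise linked. Let $Q$ be a block whose host $K$ has level $j$. If $\operatorname{dist}(K,Z)>16r_j$, then $Q$ is a clique, because $\operatorname{diam}K\le16r_j$.

Otherwise fix $z\in Z$ within $16r_j$ of $K$. Put $g=\operatorname{diam}G(K)\le r_j/L$. Each $x\in K$ has $\delta(x)\le32r_j$, so its nearest point of $Z$ lies in $G(K)$. Hence $\delta(x)\ge\|x-z\|-g$. We claim that every $x\in Q$ satisfies
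$$\|x-z\|\ge16pg,\qquad\text{and so}\qquad\delta(x)\ge\tfrac{15}{16}\|x-z\|.\tag{6}$$

Suppose $\|x-z\|<16pg$. Let $i$ be the largest level with $r_i<Lg$. Then $i<j$ and $r_i\ge2pg$. All of $G(K)$ lies within $17pg\le Lr_i$ of $x$, and its diameter exceeds $r_i/L$. So $K_i(x)$ is critical, contradicting $j(x)=j$.

A *sector* is a nonempty intersection of $Q$ with a cone at $z$. By (3) and (6), if $x,y$ lie in one sector and $\|y-z\|\le\|x-z\|$, then
$$\|x-y\|<\|x-z\|-g\le\delta(x).\tag{7}$$
In particular, sectors are cliques.

**Step 3: colors.** Call a sector *wide* if its largest distance to $z$ is at least $4p$ times its smallest, and *narrow* otherwise.For a narrow sector with smallest distance $\rho$, let $i$ be the largest level with $r_i\le\rho/64$. By Lemma A.3, at most $C$ level-$i$ clusters meet the sector. Each has diameter at most $\rho/4$. By (6), all of its points have $\delta>\rho/4$, so it is a clique.

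List these clusters for all narrow sectors of $Q$, together with the singleton $\{z\}$. Remove them from $Q$ in turn, and call each removed part a *piece*. The remainder $Q^\circ$ is also a piece, and it meets only wide sectors. The blocks found to be cliques at the start of Step 2 are pieces as well.

An edge between two pieces of one block leaves a listed cluster. So by Lemma A.5, at most $C|Z|$ edges of $T$ join different pieces.

Give a new color to each piece other than the remainders. In each remainder $Q^\circ$, give a new color to each connected component of the graph of links within $Q^\circ$.

**Step 4: points of one color are joined by few links.** Only remainders need an argument. Let $H$ be the graph on the wide sectors of $Q$, in which two sectors are adjacent if some link joins them. Choose a unit direction $e_s$ in each wide sector $s$.

Suppose $\langle e_s,e_t\rangle\ge1/(2p)$, and let $s$ reach at least as far from $z$ as $t$ does. Translate $z$ to the origin and put $\gamma=1/(4p)$. Let $x$ be an outermost point of $s$, and $y$ an innermost point of $t$. Then $\|y\|\le\gamma\|x\|$ and $\langle x,y\rangle\ge\gamma\|x\|\|y\|$. Therefore
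$$\|x-y\|^2\le\|x\|^2-\gamma\|x\|\|y\|\le\big(\|x\|-\gamma\|y\|/2\big)^2.$$
By (6), and since $y\ne z$, we have $\gamma\|y\|/2>g$. So $\|x-y\|<\delta(x)$, and $s,t$ are adjacent.

An independent set of size $m$ in $H$ thus gives unit vectors with inner products $\tau_{st}<1/(2p)$ for $s\ne t$. Their Gram matrix is positive semidefinite, with trace $m$ and rank at most $p$. Hence $\sum\tau_{st}\ge0$ and $\sum\tau_{st}^2\ge m^2/p$, and
$$\frac{m^2}{2p}\le\sum_{s,t}(\tau_{st}+1)\Big(\tau_{st}-\frac1{2p}\Big)\le2m.$$
The last inequality holds because the off-diagonal terms are nonpositive. So $m\le4p$.

Alternate vertices of a shortest path are independent, so such a path in $H$ has at most $8p$ vertices. Two points of one color lie in sectors connected in $H$. Since sectors are cliques, at most $16p$ links join them.

**Step 5: few edges are bichromatic.** It remains to count bichromatic edges of $T$ inside the remainders. A bichromatic pair $a,b\in Q^\circ$ is not linked, so
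$$\|a-b\|\ge\max\{\delta(a),\delta(b)\}.\tag{8}$$

First, the minimum spanning tree $M$ has at most $N^2$ bichromatic edges inside $Q^\circ$. Otherwise two of them, $ab$ and $a'b'$, have $a,a'$ in one sector and $b,b'$ in one sector. Let $ab$ be at least as long as $a'b'$. By (7) and (8), both $\|a-a'\|$ and $\|b-b'\|$ are less than $\|a-b\|$.

In a minimum spanning tree, the path between two points uses no edge longer than their distance. So the paths from $a$ to $a'$ and from $b'$ to $b$ avoid the edge $ab$. Together with $a'b'$, they connect $a$ to $b$ without that edge, which is impossible in a tree.

Call a point of $Q^\circ$ a *seed* if it is an endpoint of one of these edges of $M$, or of an edge of $T$ that leaves $Q^\circ$. Over all blocks there are at most $C|Z|$ seeds.

We claim that any cluster, at any moment, that meets $Q^\circ$ and contains none of its seeds is contained in $Q^\circ$ and has one color. Containment holds because the cluster spans a subtree of $T$. For the color, we use induction on merges. Each of the two merged parts has one color, and there are two cases.

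- In steps (a) and (b), an edge of $M$ joins the parts. Its endpoints are not seeds, so the colors agree.
- In step (c) of round $j$, one part contains $u,v$ and the other contains $u',v'$, with $\|u-v\|>r_j$ and $\|u-u'\|,\|v-v'\|\le r_j/10$. One of $u,v$, say $u$, is farther than $r_j/2$ from $z$. By (6), $\delta(u)>r_j/10$. So $u,u'$ are linked and the colors agree.

By the claim, each bichromatic edge of $T$ inside $Q^\circ$ was added in a merge involving the cluster of some seed $w$ of $Q^\circ$. For a fixed $w$, these edges satisfy hypothesis (i) of Lemma A.4 by (6) and (8). They satisfy hypothesis (ii) by (7) and (8). So there are at most $C$ of them per seed, and at most $C|Z|$ in all. ∎

### A.4 Intermediate Lemmas

**Lemma A.1.** *Under Assumption 1, $\mathcal B^\phi_{n,k}(\eta,\varepsilon)\ge\frac1{320}\min\{1,\,k\,I(\eta,4\varepsilon)/n\}$.*

*Proof.* Take a $4\varepsilon$-isolated set $\{a_1,\dots,a_s\}$ with $s\ge1$, and corresponding enemies $b_i$. Put $t(x)=\lfloor\eta(x)/(2\varepsilon)\rfloor$, so that $|t(a_i)-t(b_i)|\ge2$.

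Select each integer independently with probability $1/4$. Keep pair $i$ if $t(a_i)$ is selected and none of $t(b_i)-1$, $t(b_i)$, $t(b_i)+1$ is. This has probability $27/256$, so some outcome keeps at least $s/10$ pairs. For any kept $i$ and $j$, we have $|\eta(a_i)-\eta(b_j)|>2\varepsilon$.

Retain $m=\min\{\lceil s/10\rceil,\max(1,\lfloor n/(4k)\rfloor)\}$ kept pairs. Give mass $k/(16n)$ to each retained $a_i$. Split the remaining mass, at least $15/16$, equally among the retained $b_i$, counted with multiplicity.

Fix a retained $a_i$, and let $b$ be its first-ranked point among the retained $b_j$. Then $b$ precedes every point of the support except $a_i$. By Markov's inequality, the datastore has at least $k/2$ copies of $a_i$ with probability at most $1/8$.

If $m\ge2$, the number of copies of $b$ has mean $\nu\ge3k$. By Chebyshev's inequality, it is below $k$ with probability at most $\nu/(2\nu/3+1)^2\le3/8$. If $m=1$, the support is just $\{a_i,b\}$.

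In both cases, with probability at least $1/2$, all $k$ neighbors of $a_i$ are copies of $a_i$ or $b$, and more than half are copies of $b$. The bias then exceeds $\varepsilon$. Thus $\mathcal B^\phi_{n,k}(\eta,\varepsilon)\ge mk/(32n)$, and $m\ge\min\{s/10,n/(8k)\}$. ∎

**Lemma A.2.** *If $\psi:\mathcal X\to\mathbb R$ is injective and induces the order $<$, then $\mathcal B^\psi_{n,k}(\eta,\varepsilon)\le3k\operatorname{osc}_<(\eta,\varepsilon)/n$.*

*Proof.* Sort $n+1$ independent inputs, and treat each in turn as the query, with the others as the datastore. If the bias exceeds $\varepsilon$, some neighbor is an $\varepsilon$-enemy. All other copies of the query, and all inputs strictly between the two, are ranked earlier. So a copy of this enemy lies within $k$ positions of the query.

Among the positions with large bias, we can choose a fraction at least $1/(2k+1)$ that are pairwise more than $2k$ apart. With their enemies, these give pairs as in the definition of $\operatorname{osc}$. So at most $(2k+1)\operatorname{osc}_<(\eta,\varepsilon)$ positions have large bias. Exchangeability completes the proof. ∎

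**Lemma A.3.** *Edges added in round $j$ have length at most $r_j$. Level-$j$ clusters have diameter at most $16r_j$. For $t\ge1$, a ball of radius $tr_j$ meets at most $(700t)^{2p}$ of them.*

*Proof.* Every merge in round $j$ joins clusters at distance at most $r_j$, which gives the first claim.

By induction, all clusters are small when round $j$ starts. Diameters are at most $3r_j$ after step (a), and at most $7r_j$ after step (b). The cells of step (c) have diameter at most $r_j/10$, so diameters end at most $14.1r_j$.

A small level-$j$ cluster has no outgoing edge of $M$ of length at most $r_j$. It is therefore farther than $r_j$ from the rest of $V$. By packing, the ball meets at most $(1+2t)^p$ small clusters.

Distinct large level-$j$ clusters correspond to distinct ordered pairs of cells. For those meeting the ball, both cells meet the concentric ball of radius $(t+16)r_j$. By packing, there are at most $(3+40(t+16))^{2p}$ such pairs. Adding the two counts gives the bound. ∎

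**Lemma A.4.** *Fix $w\in V$ and $z\in\mathbb R^p$. Let $E$ be a set of edges of $T$ added in merges involving the cluster of $w$. Write each as $(a,b)$, with $b$ on the side of $w$. Suppose that:*

*(i) $0<\|a-z\|\le2\|a-b\|$ for every $(a,b)\in E$;*

*(ii) $\|a-a'\|<\|a-b\|$ whenever $(a,b),(a',b')\in E$ are distinct, $a$ and $a'$ lie in one cone at $z$, and $\|a'-z\|\le\|a-z\|$.*

*Then $|E|\le C$.*

*Proof.* Consider the edges whose endpoint $a$ lies in a given cone, in order of creation. If $(a',b')$ precedes $(a,b)$, then $a'$ is in the cluster of $w$ when $(a,b)$ is added. Since $(a,b)$ is a closest pair, $\|a-b\|\le\|a-a'\|$. By (ii), $\|a-z\|<\|a'-z\|$.

Let the first of these edges be added in round $j$. By (i) and Lemma A.3, all the endpoints $a$ lie within $2r_j=32r_{j-1}$ of $z$. They join the cluster of $w$ in different merges, all in round $j$ or later. So they lie in different level-$(j-1)$ clusters. Lemma A.3 bounds their number, and there are $N$ cones. ∎

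**Lemma A.5.** *At most $C$ edges of $T$ leave any level-$j$ cluster $K$.*

*Proof.* Fix $w=z\in K$ and put $\rho=16r_j$. An edge $(a,b)$ with $b\in K$ and $a\notin K$ is added after round $j$, in a merge with $b$ on the side of $w$. The endpoints $a$ lie in different level-$j$ clusters, because $T$ has no cycle. By Lemma A.3, at most $C$ of them are within $3\rho$ of $z$.

The others satisfy $\|a-b\|\ge\|a-z\|-\rho\ge\|a-z\|/2$, which is (i). For $a,a'$ as in (ii), inequality (3) gives
$$\|a-a'\|<\|a-z\|-\rho\le\|a-b\|.$$
Lemma A.4 applies. ∎
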